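# The Price of Frozen Hessians in Incremental Ridge Path Following

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton path following with step size $\epsilon$ stays within $O(\epsilon^2)$ of a regularized solution path, at the cost of one Hessian per step. We ask what this accuracy costs when only $H$ Hessians are allowed in total. We consider the $l_2$ penalty over one doubling of the regularization parameter, convex losses with Lipschitz Hessian, unrestricted dimension and small $\epsilon$. Let $K$ be the scale-free nonlinearity of the problem, and let $2\le H\le cK$ for a small constant $c$. We prove that the optimal number of gradients per step is $\Theta((K/H)^{3/7})$ among incremental algorithms. These output the path in order and, apart from a fixed number of calls, evaluate gradients near the current solution. The optimum is attained by evaluating Hessians off the path, at centroids of its pieces. For unrestricted randomized algorithms we prove a lower bound of $\Omega((K/H)^{5/12})$.

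## 1 Introduction

Given a convex loss $C$ on $\mathbb R^p$, typically a sum over a data sample, the $l_2$-regularized solution path is

$$
\hat\beta(\lambda)=\arg\min_\beta F_\lambda(\beta),\qquad F_\lambda(\beta)=C(\beta)+\tfrac\lambda2\|\beta\|^2 . \tag{1}
$$

Rosset [11] proposed following such paths by raising $\lambda$ in steps of size $\epsilon$, with one Newton step each time, and proved an $O(\epsilon^2)$ error bound. The main expense is the Hessian. His paper ends by suggesting that the Hessian be held fixed over many steps, and it expects the closeness guarantee to be lost as a result.

Later work has counted the grid points needed to cover a path [6, 8], and the steps taken by Newton and differential equation methods [7, 14]. Liu and Grigas [7] also replace Hessians by conjugate gradient iterations, assuming a Lipschitz gradient. For a single optimization problem, reuse of Hessians was analyzed in [5], and the convex case is now settled up to logarithms [13]. These results do not determine the trade-off between Hessians and gradients along a path.

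In this paper we study that trade-off. Suppose that $\nabla^2C$ is $M$-Lipschitz, $\lambda_0\le\lambda\le2\lambda_0$ and $\|\hat\beta(\lambda_0)\|\le R$. The relevant measure of nonlinearity is

$$K=MR/\lambda_0 .$$

With $H$ evenly spaced Hessians, the Lipschitz bound gives preconditioners with condition number $O(K/H)$. An accelerated corrector then needs $O(\sqrt{K/H})$ gradients per step. We show that this can be improved, and by exactly how much:

> For $2\le H\le cK$, small $\epsilon$ and unrestricted dimension, an incremental algorithm with $H$ Hessians can keep the $O(\epsilon^2)$ guarantee using $O((K/H)^{3/7})$ gradients per step, and this order is optimal. No algorithm of any kind has an exponent below $5/12$.

Thus unrestricted algorithms can gain at most $1/84$ in the exponent. Also, a bounded number of gradients per step is possible exactly when $H=\Omega(K)$, however small $\epsilon$ is.

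Section 2 gives the algorithm and the computational model. Section 3 constructs the hard example. Section 4 states and proves the upper and lower bounds, and section 5 discusses extensions and the remaining gap.

## 2 Path following algorithm

Replacing $C(\beta)$ by $(M^2/\lambda_0^3)\,C(\lambda_0\beta/M)$, we may take $M=\lambda_0=1$. Let $\mathcal C_K$ be the class of convex losses, in all dimensions, with 1-Lipschitz Hessian and $\|\hat\beta(1)\|\le K$. An output $\beta(\cdot)$ *tracks the path* if

$$
\sup_{1\le\lambda\le2}\|\beta(\lambda)-\hat\beta(\lambda)\|\le h^2,\qquad h=K\epsilon . \tag{2}
$$

We take $1/\epsilon$ to be an integer. The number of gradients "per step" is the total number multiplied by $\epsilon$. All implicit constants are absolute, and $c$ denotes a sufficiently small positive one.

Our corrector is Nesterov's accelerated method in the norm $\|v\|_B=(v'Bv)^{1/2}$ of a positive definite matrix $B$. Suppose $0\preceq\nabla^2f\preceq LB$ on a closed convex set $Q$ containing a minimizer $x^*$. Started at $x_0\in Q$, the method reaches a gap $f-f(x^*)\le 2L\|x_0-x^*\|_B^2/k^2$ with $k$ gradients, all evaluated in $Q$ [10, Theorem 2]. If also $\nabla^2f\succeq(L/\kappa)B$ on $Q$, it therefore *halves the gap with $O(\sqrt\kappa)$ gradients*.

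Put $\ell=K/(H-1)$, and let $n$ be the power of two with $n\le\ell^{1/7}<2n$. Divide $[1,2]$ into $H-1$ equal *windows*, and each window into $n$ equal *cells*.

**Algorithm 1** *Path following with centroid Hessians*

1. *Evaluate $\nabla^2C(\hat\beta(1))$. Using it to precondition, compute $\hat\beta$ to within distance 1 at the left endpoint of every cell.*
2. *For each window $w$, let $c_w$ be the average of its $n$ computed points. Set $B_w=\nabla^2C(c_w)+n^5I$.*
3. *Set $\beta_{-1}=\beta_0=\hat\beta(1)$ and $\lambda_k=1+k\epsilon$. For $k=0,\dots,1/\epsilon-1$:*

   (a) *Predict $\tilde\beta=2\beta_k-\beta_{k-1}$.*

   (b) *Starting from $\tilde\beta$, run the corrector on $F_{\lambda_{k+1}}$ over the ball of radius $1/4$ around $\tilde\beta$, with the matrix $B_w$ of a window containing $\lambda_{k+1}$. Obtain $\beta_{k+1}$ after $O(1)$ halvings, or after $O(\log(1/h))$ halvings if $k=0$.*

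   (c) *Output the linear interpolation of $\beta_k$ and $\beta_{k+1}$ on $[\lambda_k,\lambda_{k+1}]$.*

### 2.1 Computational considerations

An algorithm is given $K$, $\epsilon$ and $\hat\beta(1)$. A *gradient call* returns $C$ and $\nabla C$ at a chosen point, and a *Hessian call* returns $\nabla^2C$. We count only these calls. Arithmetic, memory and randomization are free.

An algorithm is **incremental with $S$ exceptional calls** if it obeys two rules.

- It keeps a current value of $\lambda$, which starts at 1 and never decreases. Whenever it raises this value, it irrevocably outputs the path up to the new value.
- All but $S$ of its gradient calls are within distance 1 of $\hat\beta(\lambda)$, for the current $\lambda$.

In the original units this distance is $\lambda_0/M$, the scale of Newton's region of quadratic convergence. Hessian calls and exceptional calls may be made anywhere and at any time.

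For small $\epsilon$, the method of [11] is incremental with $S=0$. In Algorithm 1 the exceptional calls are those of step 1.

### 2.2 Connection to continuation and lazy Hessian methods

Secant predictors and frozen Jacobians are standard in numerical continuation [1]. The new element in Algorithm 1 is where the Hessians are evaluated.

Its analysis uses the fact that convexity relates the Hessians along a segment on which the function is nearly affine. An exact form of this idea appears in work on convex envelopes [2]. The quantitative argument in our Lemma 7 is the one used by Zhang, Chen, Liu and Zhang [13, proof of Lemma 4.6]. They obtain a cube-root dependence on the condition number of a cubic-regularized subproblem. Our lower bound shows that no cube-root law in $K/H$ holds for paths.

The lower bound ends with a reduction to linear systems. It uses the polynomial method of [9], and the simulation of random rotations by Gaussian vectors found in [3, 4, 12]. We prove the version that we need.

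## 3 Example: a loss which hides its curvature

We construct a loss containing many unknown matrices $A_j$. A "clock" coordinate moves with $\lambda$ and steers the path through one region for each $j$. In that region, tracking requires solving many ill-conditioned systems with matrix $A_j$. The difficulty is to make the loss globally convex, with Lipschitz Hessian, while ensuring that each point reveals only a few of the matrices.

Fix positive integers $n,W$ and a number $\tau\ge\max(n^6,\tau_0)$, where $\tau_0$ is a large constant. Set

$$
\ell=n\tau,\qquad \sigma=\tau/n,\qquad \rho=\tau^{2/3},\qquad b=n\rho,\qquad a=n\tau^{5/6}.
$$

These satisfy

$$
\rho\le b\le\sigma\le\tau,\qquad b\le a\le\tau\le\ell,\qquad a/b=\ell/a=\tau^{1/6}\ge n .
$$

The variable is $\beta=(t,u,z,y)$, with clock $t\in\mathbb R$, $u\in\mathbb R^W$, $z\in\mathbb R^{Wn}$, and $y$ consisting of $Wn$ vector blocks $y_j$. The indices $j$ are divided into $W$ groups of size $n$, and $w(j)$ is the group of $j$. Given symmetric matrices $0\preceq A_j\preceq I$, write

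$$q_j=y_j'A_jy_j,\qquad r_j=\|y_j\|^2-q_j .$$

Moving $u_{w(j)}$ out to $\ell$ will raise the coefficient of $q_j$ from order $b$ to order $a$. Moving $z_j$ out to order $\tau$ will remove the term $r_j$. When neither has moved, the two coefficients are equal and $A_j$ cancels.

### 3.1 Gluing convex functions

Fix a smooth convex function $\psi$ with $\psi(x)=0$ for $x\le-1$ and $\psi(x)=x$ for $x\ge1$. Then $x_+\le\psi(x)\le x_++\frac12$. Since $\psi\ge0$ and $\psi''$ is bounded, we also have $\psi'^2=O(\psi)$ and $\psi(x-1)=O(x^2)$. Define

$$
\max{}_E(f,g)=f+E\,\psi\big((g-f)/E\big),\qquad \min{}_1(f,g)=f-\psi(f-g).
$$

The first operation preserves convexity, and equals the ordinary maximum when $|f-g|\ge E$. The second preserves concavity, and equals the ordinary minimum when $|f-g|\ge1$.

Call a function *$r$-regular* on a set if its $k$th derivative has norm $O(r^{3-k})$ there, for $k=0,1,2,3$. This implies regularity for every larger $r$. We use two rules.

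- **(R1)** If $\|y\|=O(r)$, $\|B_j\|\le1$, and the $k$th derivatives of the coefficients $c_j(\beta)$ are $O(r^{1-k})$, then $\sum_jc_j\,y_j'B_jy_j$ is $r$-regular. Indeed, the product rule and Cauchy–Schwarz bound its $k$th derivative by $O(r^{1-k}\|y\|^2+r^{2-k}\|y\|+r^{3-k})$, for any number of blocks.
- **(R2)** If $f$ is $r$-regular and $E=\Theta(r^3)$, then $E\psi(f/E)$ is $r$-regular, by the chain rule.

**Lemma 1** *Let $g$ and $\Omega$ be smooth convex functions on an open convex set $U$, and let $f$ be smooth and convex on $U'=U\cap\{\Omega<5\}$. Suppose $f-g$ and $r^3\Omega$ are $r$-regular on $U'$. Choose a constant $\Lambda\ge1$ with $|f-g|\le\Lambda r^3$ there, and put $\tilde g=g+2\Lambda r^3(\Omega-3)$.*

*Then the function equal to $\max_{\Lambda r^3}(f,\tilde g)$ on $U'$ and to $\tilde g$ elsewhere is smooth and convex on $U$. It equals $f$ where $\Omega\le2$ and $\tilde g$ where $\Omega\ge4$. Its difference from $g$ is $r$-regular on $U'$.*

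**Proof** On $U'$ we have $\tilde g-f\le-\Lambda r^3$ where $\Omega\le2$, and $\tilde g-f\ge\Lambda r^3$ where $\Omega\ge4$. So the function is smooth and locally convex on both of the open sets $\{\Omega<5\}$ and $\{\Omega>4\}$, which cover $U$. Regularity follows from (R2). ∎

### 3.2 The loss

Define two convex functions

$$
\begin{aligned}
\Omega_1&=\frac{\|y\|^2}{b^2}+\frac1{9n}\sum_j\psi\Big(\frac{z_j}\sigma-1\Big)+\sum_j\psi\Big(-\frac{z_j}\sigma-1\Big),\\
\Omega_2&=\frac{\|y\|^2}{a^2}+\frac{\|u\|^2}{100\ell^2}+\frac{\|z\|^2}{100\tau^2}+\sum_w\psi\Big(\frac{u_w-\ell}a-2\Big).
\end{aligned}
$$

Let $U_2=\{\Omega_2<5\}$ and $U_1=U_2\cap\{\Omega_1<5\}$. Then

$$
\begin{aligned}
\text{on }U_2:&\quad \|y\|<3a,\quad \|u\|^2<500\ell^2,\quad \|z\|^2<500\tau^2,\quad u_w<\ell+7a;\\
\text{on }U_1:&\quad \|y\|<3b,\quad z_j>-6\sigma,\quad \textstyle\sum_j(z_j/\sigma-1)_+<45n .
\end{aligned}\tag{3}
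$$

Put

$$
k_j=8+\frac{z_j}\sigma,\qquad l_j=\frac{30(\ell+8a-u_{w(j)})}\ell,\qquad \alpha_j=\frac b{k_j},\qquad \gamma_j=\frac b{\min_1(k_j,l_j)} .
$$

On $U_1$ we have $k_j>2$ and $l_j>0$. Where $l_j>1$, the denominator of $\gamma_j$ exceeds $1/2$. Near a point where $l_j\le1$, that denominator equals $l_j$, and so

$$
\gamma_j=\frac{a^2}{30(\ell+8a-u_{w(j)})} . \tag{4}
$$

Now define

$$
\Phi=\sum_j\Big[\gamma_jq_j+\max{}_{\tau^2}\big(\alpha_jr_j+\rho\|y_j\|^2,\ \tau(z_j-4\tau)\big)\Big].
$$

A nonnegative quadratic form divided by a positive concave function is convex, so $\Phi$ is convex on $U_1$. Let $\Phi_0$ be the same expression with $z$ set to 0. It is defined and convex on all of $U_2$, and each of its maxima equals its first argument.

**Lemma 2** *The functions $\Phi_0$, $b^3\Omega_1$ and $a^3\Omega_2$ are $a$-regular on $U_2$. The functions $\Phi-\Phi_0$ and $b^3\Omega_1$ are $b$-regular on $U_1$. The third derivative of $a^3\Omega_2$ is $O(1)$ everywhere.*

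**Proof** The function $\Omega_1$ is a sum of functions of single coordinates, so its derivatives of order $k=2,3$ are $O(b^{-k})$ everywhere. From $\psi'^2=O(\psi)$ we get $\|\nabla\Omega_1\|^2=O(\Omega_1/b^2)$. The same bounds hold for $\Omega_2$, with $a$ in place of $b$. On $U_2$,

$$\Omega_1=O(\|y\|^2/b^2+\|z\|^2/\sigma^2)=O(a^2/b^2+n^2)=O(a^2/b^2).$$

These bounds give all the claims about $\Omega_1$ and $\Omega_2$.

In $\Phi_0$, the $k$th derivative of $\gamma_j$ is $O(a^{1-k})$ where $l_j\le1$, by (3) and (4). Elsewhere it is $O(b\ell^{-k})$. The other coefficients are constants at most $b$. So (R1) applies with $r=a$.

Finally, write $\Phi=\sum_j(\gamma_jq_j+\alpha_jr_j+\rho\|y_j\|^2+E_j)$, where

$$E_j=\tau^2\,\psi\Big(\big[\tau(z_j-4\tau)-\alpha_jr_j-\rho\|y_j\|^2\big]/\tau^2\Big).$$

Where $l_j\le1$, the term $\gamma_jq_j$ cancels in $\Phi-\Phi_0$, by (4). All remaining coefficients of the quadratic forms have $k$th derivatives $O(b\sigma^{-k})$. So (R1) applies to them with $r=b$.

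The term $E_j$ vanishes locally unless $z_j\ge3\tau$ and $\|y_j\|^2=O(\tau^2/\rho)=O(\rho^2)$. By (3), this happens for $O(1)$ indices at any point. For those indices, $\alpha_j=\rho\tau/(8\sigma+z_j)$ has $k$th derivative $O(\rho\tau^{-k})$. Since $\tau^2=\rho^3$ and $\tau\le\rho^2$, rules (R1) and (R2) show that $E_j$ is $\rho$-regular, and hence $b$-regular. ∎

Apply Lemma 1 on $U_2$ with $(f,g,\Omega,r)=(\Phi,\Phi_0,\Omega_1,b)$. By Lemma 2, the result $\Psi$ is convex and $a$-regular on $U_2$. Here and below, $\Lambda$ is chosen independently of the matrices $A_j$.

**Steering.** Let $L$ be a large constant and $T=18LW\ell$. We define a smooth force $P(t)=(P_u(t),P_z(t))$, which is zero for $t\le T/3$ and constant for $t\ge T/2$. Divide $[T/3,T/2]$ into $W$ intervals of length $3L\ell$. In the $w$th interval:

- During the first $L\ell$ units, $P_u$ moves from its previous value to $4\ell e_w$.
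- The rest is divided into $n$ parts of length $2L\tau$, one for each $j$ in group $w$. During the first half of part $j$, $P_z$ moves to $19\tau e_j$. During the second half $P$ is constant. We call this second half the *plateau* $\mathcal T_j$.

Here $e_w$ and $e_j$ are coordinate vectors. Every move follows a rescaled copy of one fixed smooth step function, so

$$\|P_u^{(k)}\|=O\big(\ell(L\ell)^{-k}\big),\qquad \|P_z^{(k)}\|=O\big(\tau(L\tau)^{-k}\big).$$

On $U_2$, the function $\langle P(t),(u,z)\rangle$ therefore has value $O(\ell^2)$, gradient $O(\ell)$, Hessian $O(1/L)$ and third derivative $O(1)$. It is $a$-regular because $\ell^2\le a^3$. Fix $L\ge2$ so that its Hessian has norm at most $1/2$.

Apply Lemma 1 on the whole space, with $\Omega=\Omega_2$, $r=a$, and

$$f=\Psi-\langle P(t),(u,z)\rangle+\|\beta\|^2/4,\qquad g=\|\beta\|^2/4 .$$

Call the result $\Xi$, and set

$$
C_0=\Xi+\frac{\|\beta\|^2}4-Tt+\sum_wa^3\psi\Big(\frac{u_w-\ell}a\Big).
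$$

Then $\nabla^2C_0\succeq I/2$, and the third derivative of $C_0$ is $O(1)$ everywhere.

**The path of $C_0$.** Suppose $T/(1+\lambda)\in\mathcal T_j$. We claim that the regularized solution for $C_0$ is

$$
t=\frac T{1+\lambda},\qquad u=u^\circ e_{w(j)},\qquad z=\frac{18\tau}{1+\lambda}\,e_j,\qquad y=0, \tag{5}
$$

where $u^\circ$ solves $(1+\lambda)u^\circ+a^2\psi'((u^\circ-\ell)/a)=4\ell$. The left side of this equation is increasing. It is at most $3\ell$ at $\ell-a$ and at least $a^2>4\ell$ at $\ell+a$, so $|u^\circ-\ell|<a$.

At (5) we have $\Omega_1,\Omega_2\le1$ and $z_j\ge6\tau$. For $\tau_0$ large, the following therefore hold within distance 1 of (5):

- both gluings return their first function $f$;
- the $j$th maximum in $\Phi$ equals its second argument, and every other maximum equals its first;
- $l_j\le1$, so (4) applies.

Differentiating the resulting expression verifies (5). By (4), the number $s(\lambda)=(1+\lambda)/(2\gamma_j)$, evaluated at (5), lies in $[210/a,\,405/a]$.

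**Right-hand sides.** Let $0<\omega\le c$. Place points at spacing $4\omega$ in the middle third of $\mathcal T_j$, and associate with each point $t$ the value $\lambda=T/t-1$. By the pigeonhole principle, we can choose $m=\Theta(\tau/\omega)$ of these points $t_{ji}$, with associated values $\lambda_{ji}$, and a number $s_j=\Theta(1/a)$, such that

$$|\log(s(\lambda_{ji})/s_j)|\le0.01\qquad(i=1,\dots,m).$$

We use the same $m$ for all $j$. These choices do not depend on the matrices.

Let $\chi$ be a smooth function with compact support in $(-2,2)$, equal to 1 on $[-1,1]$. Given unit vectors $v_{ji}$, our loss is

$$
C=C_0-\omega^3\sum_{j,i}\chi\Big(\frac{t-t_{ji}}\omega\Big)\sin\Big(\frac{v_{ji}'y_j}\omega\Big). \tag{6}
$$

A point *touches* $(j,i)$ if $|t-t_{ji}|<2\omega$. Each point touches at most one pair, so the added term has Hessian $O(\omega)$ and third derivative $O(1)$. Hence $C$ is convex, and its Hessian is $M_0$-Lipschitz for an absolute constant $M_0\ge1$.

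### 3.3 Properties of the example

Call $j$ *visible* at $\beta$ if either $\beta\in U_2$ and $u_{w(j)}\ge\ell/2$, or $\beta\in U_1$ and $z_j\ge2\sigma$.

**Lemma 3** *At most $2045n$ indices are visible at any point. Near a point where $j$ is not visible, $C$ does not depend on $A_j$. At every point, $C$ and $\nabla C$ depend on $A_j$ only through $A_jy_j$.*

**Proof** By (3), the first condition holds for at most 2000 groups, and the second for at most $45n$ indices.

Suppose $j$ is not visible. Outside $U_2$, the second gluing removes all the matrices. Inside $U_2$ we have $l_j>15$. So $\gamma_j=\alpha_j$ in $\Phi_0$, and $A_j$ cancels from $\gamma_jq_j+\alpha_jr_j$. The function $\Phi$ matters only inside $U_1$, where $z_j<2\sigma$. There $k_j<10$ and the $j$th maximum equals its first argument, so $A_j$ cancels from $\Phi$ too.

The last claim holds because $A_j$ enters $C$ only through $q_j$. ∎

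**Lemma 4** *The path of the loss (6) has the following properties.*

*(a) $\hat\beta(1)$ does not depend on the $A_j$ or the $v_{ji}$, and its norm is at most $T$.*

*(b) At $\lambda=\lambda_{ji}$, the block $\hat y_j$ of $\hat\beta(\lambda)$ satisfies*

$$\big\|(1+\lambda)\hat y_j/\omega^2-s_j(A_j+s_jI)^{-1}v_{ji}\big\|\le0.02 .$$

*(c) If a point within distance 1 of $\hat\beta(\lambda)$ touches $(j,i)$, then $T/(1+\lambda)\in\mathcal T_j$.*

**Proof** (a) The time $T/2$ lies in the last plateau and touches no pair. So $\hat\beta(1)$ is given by (5), and its norm is at most $T/2+11\ell\le T$.

(b) The gradient of $F_\lambda$ at (5) has norm $\omega^2$. By strong convexity, $\hat\beta(\lambda)$ is within $\omega^2$ of (5). Its normal equation in the block $y_j$ is therefore

$$\big((1+\lambda)I+2\gamma_jA_j\big)\hat y_j=\omega^2\cos(v_{ji}'\hat y_j/\omega)\,v_{ji}.$$

The cosine is $1-O(\omega^2)$, and $(1+\lambda)/(2\gamma_j)=s(\lambda)(1+O(\omega^2))$. The claim follows because $s(A_j+sI)^{-1}$ is 1-Lipschitz as a function of $\log s$.

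(c) The clock coordinate $\hat t$ of $\hat\beta(\lambda)$ is within 2 of the middle third of $\mathcal T_j$, so it lies in $\mathcal T_j$. There $P$ is constant, so $\partial_tC=t-T+O(\omega^2)$, whatever the other coordinates are. Hence $|\hat t-T/(1+\lambda)|=O(\omega^2)$. ∎

## 4 Theoretical results

### 4.1 Closeness

**Theorem 5** *Let $2\le H\le K$ and $\epsilon\le cK^{-2}$. For every $C\in\mathcal C_K$, Algorithm 1 tracks the path with $H$ Hessian calls and*

$$O\big(\epsilon^{-1}(K/H)^{3/7}\big)$$

*gradient calls. It is incremental with $O(K^{3/2}\log K)$ exceptional calls.*

The proof proceeds through three lemmas. In this subsection $\ell$ and $n$ are as in section 2, and $\tau=\ell/n=\Theta(n^6)$. Write $G_\lambda=\nabla^2C(\hat\beta(\lambda))+\lambda I\succeq I$.

**Lemma 6** *Both $\hat\beta(\lambda)$ and $\nabla C(\hat\beta(\lambda))$ are $K$-Lipschitz on $[1,2]$. If $\mu,\nu\in[1,2]$ and $\lambda=(1-\theta)\mu+\theta\nu$ with $0\le\theta\le1$, then*

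$$
\big\|G_\lambda\big[(1-\theta)\hat\beta(\mu)+\theta\hat\beta(\nu)-\hat\beta(\lambda)\big]\big\|\le\tfrac38K^2(\nu-\mu)^2 .
$$

**Proof** The normal equations give $d\hat\beta/d\lambda=-G_\lambda^{-1}\hat\beta$, so $\|\hat\beta\|$ is nonincreasing. They also show that the derivative of $\nabla C(\hat\beta)$ is $-(I-\lambda G_\lambda^{-1})\hat\beta$. Both derivatives have norm at most $K$.

We have $\nabla F_\lambda(\hat\beta(\mu))=(\lambda-\mu)\hat\beta(\mu)$, and likewise for $\nu$. The average of these two gradients, with weights $1-\theta$ and $\theta$, has norm at most $K(\nu-\mu)^2/4$. Expand both around $\hat\beta(\lambda)$. The linear terms average to the vector in the statement. The remainders average to norm at most $\theta(1-\theta)K^2(\nu-\mu)^2/2\le K^2(\nu-\mu)^2/8$. ∎

The gradient thus changes slowly along the path, however large the Hessian is. The next lemma turns this into a comparison of Hessians.

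**Lemma 7** *Let $\Gamma$ be the piece of the path over a $\lambda$-interval of length $\Delta/K$. Let $x,\tilde x$ lie in its convex hull, and let $x_\theta=\theta x+(1-\theta)\tilde x$ with $0<\theta\le1$. If $\theta=1/2$ or $\tilde x\in\Gamma$, then*

$$\theta\,\nabla^2C(x_\theta)\preceq\nabla^2C(x)+3\Delta^{2/3}I .$$

**Proof** Subtract from $C$ its tangent plane at a point of $\Gamma$, choosing $\tilde x$ if it lies on $\Gamma$. The result is nonnegative. By Lemma 6 it is at most $\Delta^2/2$ on $\Gamma$, and hence on the convex hull. In both cases it follows that

$$\theta C(x)+(1-\theta)C(\tilde x)-C(x_\theta)\le\theta\Delta^2 .$$

Convexity gives $C(x_\theta\pm\theta v)\le\theta C(x\pm v)+(1-\theta)C(\tilde x)$. Adding the two inequalities,

$$
C(x_\theta+\theta v)+C(x_\theta-\theta v)-2C(x_\theta)\le\theta\big[C(x+v)+C(x-v)-2C(x)\big]+2\theta\Delta^2 .
$$

A second difference with increment $v$ differs from $v'\nabla^2C\,v$ by at most $\|v\|^3/3$. Take $\|v\|=\Delta^{2/3}$ and divide by $\theta\|v\|^2$. ∎

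**Lemma 8** *For every $\lambda$ in window $w$,*

$$B_w\preceq O(n^5)\,G_\lambda\qquad\text{and}\qquad G_\lambda\preceq O(n)\,B_w .$$

*So $B_w$ preconditions the whole window with condition number $O(n^6)=O(\ell^{6/7})$.*

**Proof** Let $x=\hat\beta(\lambda)$. Let $\bar x$ be the average of the exact solutions at the $n$ left endpoints, so that $\|\bar x-c_w\|\le1$.

In the cell containing $\lambda$, replace the endpoint solution by $x$. Let $x_k$ be the average over the dyadic group of $2^k$ cells containing this cell. Then $x_0=x$, and the final average is within $\tau/n$ of $\bar x$. The point $x_k$ is the midpoint of $x_{k-1}$ and the average over the sibling group. Lemma 7 with $\Delta=2^k\tau$ gives

$$2^{-k}\nabla^2C(x_k)\preceq2^{-(k-1)}\nabla^2C(x_{k-1})+6\cdot2^{-k/3}\tau^{2/3}I .$$

Summing over $k$ and using the Lipschitz bound, we obtain

$$\nabla^2C(c_w)\preceq n\nabla^2C(x)+\big(24n\tau^{2/3}+\tau/n+1\big)I=n\nabla^2C(x)+O(n^5)I .$$

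This proves the first inequality.

For the second, the point $\bar x/n+(1-1/n)x$ is within $\ell/n$ of $x$. Lemma 7 with $\theta=1/n$ and $\Delta=\ell$ gives

$$\nabla^2C(x)\preceq n\nabla^2C(\bar x)+(3n\ell^{2/3}+\ell/n)I\preceq n\nabla^2C(c_w)+O(n^6)I .\qquad∎$$

**Proof of Theorem 5** For step 1, use $B=\nabla^2C(\hat\beta(1))+(2K+2)I$ on the ball $\|\beta\|\le K$. There $\nabla^2F_\lambda\preceq B\preceq(4K+2)\nabla^2F_\lambda$. The gap at $\hat\beta(1)$ is at most $K^2/2$, and a gap of $1/2$ suffices. There are at most $K$ cells, so step 1 takes $O(K^{3/2}\log K)=O(1/\epsilon)$ gradients.

For step 3, let $\|\cdot\|_k$ be the norm defined by $G_{\lambda_k}$. Since $h$ is small, norms whose indices differ by at most two agree within a factor of 2. We show by induction that

$$\|\beta_k-\hat\beta(\lambda_k)\|_k\le h^2/2 .$$

For $k\ge1$, Lemma 6 bounds the second difference of the path at $\lambda_k$ by $3h^2$ in the norm $\|\cdot\|_k$. Hence $\|\tilde\beta-\hat\beta(\lambda_{k+1})\|_{k+1}\le9h^2$.

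The corrector's ball therefore contains $\hat\beta(\lambda_{k+1})$ and lies within distance $1/2$ of it. On this ball, the Hessian of $F_{\lambda_{k+1}}$ is between $\frac12G_{\lambda_{k+1}}$ and $\frac32G_{\lambda_{k+1}}$. So $O(1)$ halvings restore the induction hypothesis. By Lemma 8, each costs $O(n^3)=O((K/H)^{3/7})$ gradients.

For $k=0$, the initial distance is at most $h$ and the initial gap is at most $h^2/2$. So $O(\log(1/h))=O(1/\epsilon)$ halvings suffice.

By Lemma 6, the interpolated path has error at most $h^2/2+3h^2/8\le h^2$. Finally, every call in iteration $k$ is within $1/2+h\le1$ of $\hat\beta(\lambda_k)$. ∎

### 4.2 Lower bounds

**Theorem 9** *Let $2\le H\le cK$. Suppose a randomized algorithm makes at most $H$ Hessian calls and $N$ gradient calls, and tracks the path of every $C\in\mathcal C_K$ with probability at least $1/2$.*

*(a) If it is incremental with $S$ exceptional calls and $\epsilon\le c/(K(K+S))$, then $N\ge c\,\epsilon^{-1}(K/H)^{3/7}$.*

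*(b) With no restriction on the algorithm, if $\epsilon\le cK^{-2}$, then $N\ge c\,\epsilon^{-1}(K/H)^{5/12}$.*

We first consider a game with a hidden matrix $0\preceq A\preceq I$ and hidden unit vectors $v_1,\dots,v_m$. In one move the player may request a vector $v_i$, request a product $Ay$, or irrevocably announce an answer $x_i$. The answer is *accurate* if

$$\|x_i-s(A+sI)^{-1}v_i\|\le1/25 .$$

**Lemma 10** *For all $s,\eta>0$ and positive integers $m,N_0$, there is a distribution of $(A,v_1,\dots,v_m)$, in some finite dimension, with the following property. For any player making at most $N_0$ moves, with probability at least $1-\eta$, every nonempty set $\mathcal I$ of accurately answered indices satisfies*

$$N_{\mathcal I}\ge|\mathcal I|\Big(\frac1{2\sqrt s}-1\Big).$$

*Here $N_{\mathcal I}$ counts the products requested after the first request for a $v_i$ with $i\in\mathcal I$, and before the last announcement of an $x_i$ with $i\in\mathcal I$.*

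**Proof** *The spectrum.* Let $\xi(\zeta)=(2-\zeta-1/\zeta)/4$, and choose $r\in(0,1)$ with $\xi(r)=-s$. Then $\log(1/r)=2\operatorname{arcsinh}\sqrt s\le2\sqrt s$. Let $\nu$ be the image under $\xi$ of the Poisson measure at $r$ on the unit circle. It is a probability measure on $[0,1]$.

For a polynomial $Q$, the function $\zeta^{\deg Q}Q(\xi(\zeta))$ is a polynomial in $\zeta$. As in the classical Bernstein–Walsh inequality, subharmonicity of its log modulus gives

$$
\int\log|Q|\,d\nu\ge\log|Q(-s)|-2\sqrt s\,\deg Q . \tag{7}
$$

On the circle, $\xi+s=|1-r\zeta|^2/(4r)$. Therefore

$$
\int\log(\xi+s)\,d\nu=\log\frac{(1-r^2)^2}{4r}\le\log(4s). \tag{8}
$$

By Carathéodory's theorem, some finitely supported probability measure $\sum_l\mu_l\delta_{\xi_l}$ on $[0,1]$ agrees with $\nu$ on the functions $\xi^k/(\xi+s)^2$, for $0\le k\le2N_0+2$.

Let $D$ have eigenvalues $\xi_l$, each with large multiplicity $d$, and orthonormal eigenvectors $f_{l1},\dots,f_{ld}$. Put $f_i=\sum_l\sqrt{\mu_l}f_{li}$. For a Haar-distributed orthogonal matrix $U$, set $A=U'DU$ and $v_i=U'f_i$.

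*Simulation.* Let $\mathcal V$ be the span of all vectors submitted or received so far. We sample $U$ progressively, fixing it only on $\mathcal V$. Conditionally on the past, it remains a uniform isometry from $\mathcal V^\perp$ to $(U\mathcal V)^\perp$.

When a vector $y$ is submitted, for a product or as an answer, we generate the image of its new direction by projecting a fresh standard Gaussian vector $g_k$ onto $(U\mathcal V)^\perp$ and normalizing. Thus $Uy\in U\mathcal V+\mathbb Rg_k$. A received vector has image $f_i$ or $DUy$.

We can therefore maintain a linear space of polynomial vectors $(X_1,\dots,X_m,Y_1,\dots,Y_{N_0})$, of degree at most $N_0$, whose evaluations

$$\sum_iX_i(D)f_i+\sum_kY_k(D)g_k$$

include all of $U\mathcal V$. A request for $v_i$ adjoins the constant vector representing $f_i$. A submission adjoins the constant vector representing a new $g_k$. A product also adjoins $\xi$ times one element of the space.

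Let $\mathcal E=\operatorname{span}\{f_{li}:i\le m\}$. Let $\mathcal G$ be spanned by the projections of all the $g_k$ onto the eigenspaces of $D$. In each eigenspace, $\mathcal G$ is a uniformly random subspace of dimension $N_0$. So for $d$ large, with probability at least $1-\eta$,

$$\|e+g\|\ge\|e\|/2\qquad\text{for all }e\in\mathcal E,\ g\in\mathcal G .$$

The rest of the argument is deterministic on this event.

*A determinant.* Fix $\mathcal I$. For $i\in\mathcal I$, take a representation of $Ux_i$, and let $X^{(i)}$ consist of its $X$-coordinates with indices in $\mathcal I$. Put

$$R_i(\xi)=e_i-(\xi+s)X^{(i)}(\xi)/s .$$

The error $Ux_i-s(D+sI)^{-1}f_i$ is the sum of its $f$-terms, which lie in $\mathcal E$, and its $g$-terms, which lie in $\mathcal G$. By accuracy, the first part has norm at most $2/25$. The choice of the $\mu_l$ then gives

$$\int\frac{s^2\|R_i(\xi)\|^2}{(\xi+s)^2}\,d\nu\le\Big(\frac2{25}\Big)^2 .$$

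By Jensen's inequality and (8), $\int\log\|R_i\|\,d\nu\le\log(8/25)<-1$.

Let $Q=\det(R_i)_{i\in\mathcal I}$, so that $Q(-s)=1$. Hadamard's inequality gives $\int\log|Q|\,d\nu\le-|\mathcal I|$. By (7),

$$\deg Q\ge|\mathcal I|/(2\sqrt s).$$

It remains to bound $\deg Q$ from above. Project our polynomial space onto the $X$-coordinates in $\mathcal I$, and add all constant vectors. Consider the largest degree of a determinant whose columns lie in this space. It is zero until some $v_i$ with $i\in\mathcal I$ is requested.

Adjoining $\xi X$, with $X$ already in the space, raises this degree by at most one. To see this, expand the determinant multilinearly. Terms containing $\xi X$ twice vanish, and terms containing it once are $\xi$ times an earlier determinant.

So the largest degree is at most $N_{\mathcal I}$ at the last announcement. Adjoining the vectors $\xi X^{(i)}$ gives $\deg Q\le N_{\mathcal I}+|\mathcal I|$. ∎

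**Proof of Theorem 9** Use the loss (6) with

$$W=5000H,\qquad \ell=\frac K{18LWM_0},\qquad \omega^2=300h^2 .$$

Take $n=\lfloor\ell^{1/7}\rfloor$ in case (a) and $n=1$ in case (b), and put $\tau=\ell/n$. In case (b), set $S=0$. The assumptions ensure that $\tau\ge\max(n^6,\tau_0)$, that $\omega$ is small, and that $m\ge2(S+H)$. We also have

$$
Wnm=\Theta(K/h)=\Theta(1/\epsilon),\qquad a=n^{1/6}\ell^{5/6}. \tag{9}
$$

By Lemma 4(a), the loss $M_0^2C(\beta/M_0)$ belongs to $\mathcal C_K$. Its path is $M_0\hat\beta$. Undoing this scaling only reduces the errors and the distances of calls from the path. So we may regard the algorithm as running on $C$ itself.

Draw $(A_j,v_{j1},\dots,v_{jm})$ independently for each $j$ from Lemma 10, with $s=s_j$, $N_0=2N+H+m$ and $\eta=1/(4Wn)$. For a fixed $j$, the algorithm together with the data of the other blocks defines a player:

- When a call touches $(j,i)$, the player requests $v_{ji}$.
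- At a gradient call where $j$ is visible, it requests $A_jy_j$.
- At a Hessian call where $j$ is visible, it stops.
- When the path is output at $\lambda_{ji}$, with $j$th block $y_j$, it announces $(1+\lambda_{ji})y_j/\omega^2$.

By Lemmas 3 and 4(a), this simulates the algorithm exactly until the player stops. If (2) holds, Lemma 4(b) bounds the error of each announcement by $0.02+3h^2/\omega^2=0.03$. So all announcements are accurate.

With probability at least $1/4$, both (2) and the conclusions of Lemma 10 for all $j$ hold. Fix such an outcome. The Hessian calls stop at most $2045nH<Wn/2$ players. Call the others *surviving*.

*Case (b).* Each surviving player requests $\Omega(m\sqrt a)$ products. Since $n=1$, a gradient call generates at most 2045 products among all players. By (9),

$$N=\Omega(Wm\sqrt a)=\Omega(\epsilon^{-1}\ell^{5/12}).$$

*Case (a).* For a surviving $j$, let $\mathcal I$ consist of the indices $i$ such that no Hessian call or exceptional call touches $(j,i)$. Then $|\mathcal I|\ge m-S-H\ge m/2$, so $N_{\mathcal I}=\Omega(m\sqrt a)$.

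Let $\mathcal L_j=\{\lambda:T/(1+\lambda)\in\mathcal T_j\}$. These intervals are pairwise disjoint. By Lemma 4(c), the current $\lambda$ lies in $\mathcal L_j$ at the first request for a $v_{ji}$ with $i\in\mathcal I$. All announcements of player $j$ have been made by the time the current $\lambda$ leaves $\mathcal L_j$.

Thus every product counted by $N_{\mathcal I}$ comes from a gradient call made while the current $\lambda$ lies in $\mathcal L_j$. No call is counted for two players, and (9) gives

$$N=\Omega(Wnm\sqrt a)=\Omega(\epsilon^{-1}\ell^{3/7}).$$

Since $\ell=\Theta(K/H)$, both claims follow. ∎

### 4.3 Required conditions

The upper bound needs no bound on the norm of the Hessian, and it does not depend on the dimension.

The lower bounds use a dimension that is large compared with the number of calls. Some such condition is necessary, since about $p$ gradients determine a Hessian by finite differences. They are worst-case statements about $\mathcal C_K$, and do not assert that a particular loss, such as logistic regression, is hard.

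## 5 Extensions

**Hessians on the path**

The proposal in [11] is to freeze a Hessian evaluated on the path itself. With a suitable shift, even this improves on the square root. For path points $x,\tilde x$ in one window, Lemma 7 and the Lipschitz bound give

$$\nabla^2C(\tilde x)\preceq\theta^{-1}\big(\nabla^2C(x)+3\ell^{2/3}I\big)+\theta\ell I .$$

Let $B=\nabla^2C(x_0)+\ell^{5/6}I$, where $x_0$ is any path point in the window. Taking $\theta=\ell^{-1/6}$ gives $B\preceq O(\ell^{5/6})G_\lambda$. Exchanging the two points and taking $\theta=\ell^{-1/12}$ gives $G_\lambda\preceq O(\ell^{1/12})B$. The corrector then needs $O(\ell^{11/24})$ gradients per step. We do not know whether this is optimal for Hessians on the path.

**Non-incremental algorithms**

For unrestricted algorithms we have shown only that the optimal exponent lies between $5/12$ and $3/7$. In our example, one gradient call can multiply by all $n$ matrices of a group at once. An incremental algorithm cannot exploit this, because it has not yet seen the later right-hand sides. Whether such batching helps for every convex loss with Lipschitz Hessian remains open.
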